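# When can a Schatten-∞ method accelerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schatten-∞ optimizers such as Muon are Frank–Wolfe methods with momentum, and their standard rate on smooth convex problems is $O(1/n)$. We show that this update can accelerate. When its two scalar weights are chosen by a randomized line search, it attains $\tilde O(\min\{1/n,\,D/n^2\})$ on every convex body in $\mathbb R^D$. It uses no projections and stores a constant number of vectors. The same argument minimizes any Lipschitz convex function with $\tilde O(\sqrt D/\epsilon)$ first-order queries and $\tilde O(D)$ bits of memory. The $1/\epsilon^2$ complexity of subgradient descent can therefore be improved polynomially at near-linear memory, which is known to be impossible for feasibility problems.

## 1 Introduction

Muon [Jordan et al., 2024] averages past gradients and replaces the average by its polar factor. With weight decay, this is a Frank–Wolfe step over the spectral norm ball [Pethick et al., 2025].

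Pethick [2026] analyzes the SODA family, which connects this update to Euclidean methods through a Schatten-$p$ reference function. For objectives smooth in the ∞-geometry, the deterministic bound is

$$
\frac{L_\infty R_\infty^2}{n}\Big(\frac dn\Big)^{2/p}, \tag{1}
$$

where $d$ is the dimension for vectors and the rank for matrices. The exponent improves as $p$ decreases. That paper therefore recommends $p=2$ for deterministic problems once $n\gtrsim d$.

The lower bounds that rule out acceleration at $p=\infty$ do not cover this regime, since they need the dimension to exceed $n$ [Guzmán and Nemirovski, 2015; Jaggi, 2013; Lan, 2013]. Known ways to speed up Frank–Wolfe do not settle it either. They assume a polytope or a curved set, or they store about as many vectors as there are dimensions. So we ask:

> *In the low-dimensional regime, can momentum and linear minimization alone give acceleration?*

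They can, on every convex body. We attach an energy to the pair formed by the iterate and the momentum. The usual analysis lets this energy grow by a constant in each iteration. We choose the steps so that the iteration essentially preserves a Gibbs measure. The energy then stops growing near the ambient dimension $D$, which gains a factor $n/D$.

**Contributions.**

1. We prove that Frank–Wolfe with momentum, with adaptively randomized weights, needs $\tilde O(\min\{C/\epsilon,\sqrt{CD/\epsilon}\})$ oracle calls, where $C$ is the curvature constant (Theorem 1). To our knowledge, this is the first accelerated bound on linear minimization calls that holds on arbitrary convex bodies with $O(1)$ stored vectors.
2. The same method adapts to Hölder smoothness in any norm. Without smoothness it needs $\tilde O(D/\epsilon)$ calls.
3. We minimize Lipschitz convex functions with $\tilde O(\sqrt D/\epsilon)$ queries and $O(D\log(D/\epsilon))$ bits (Theorem 2). This improves the near-linear memory end of the tradeoff posed by Woodworth and Srebro [2019]. It also separates optimization from feasibility, where gradient descent is Pareto-optimal [Blanchard, 2024].

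**Table 1.** Worst-case costs, up to logarithmic factors.

| Problem | Method | Oracle calls | Stored vectors |
|---|---|---|---|
| Smooth, any convex body | Frank–Wolfe | $C/\epsilon$ | $O(1)$ |
| | Cutting planes | $\mathrm{poly}(D)$ | $\Omega(D)$ |
| | **Theorem 1** | $\min\{C/\epsilon,\sqrt{CD/\epsilon}\}$ | $O(1)$ |
| Lipschitz, unit ball | Subgradient descent | $1/\epsilon^2$ | $O(1)$ |
| | Cutting planes | $D$ | $\Omega(D)$ |
| | **Theorem 2** | $\sqrt D/\epsilon$ | $O(1)$ |

## 2 Method

We minimize a convex function $f$ over a compact convex set $K\subset\mathbb R^D$. Write $x^\star$ for a minimizer and $f^\star$ for the minimum. Let $\mathbb B$ be the Euclidean unit ball, and suppose $\mathbb B\subset K\subset\kappa\mathbb B$ for a known $\kappa$.

The first-order oracle returns $f(x)$ and a subgradient $\nabla f(x)$. The linear minimization oracle returns $\operatorname{lmo}(m)\in\arg\min_{z\in K}\langle m,z\rangle$. Both are fixed measurable functions of the query. The iteration is

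$$
\begin{aligned}
m^{k+1}&=m^k+b_k\nabla f(x^k),\\
z^{k+1}&=\operatorname{lmo}(m^{k+1}),\\
x^{k+1}&=(1-\lambda_k)x^k+\lambda_kz^{k+1},\qquad
\lambda_k=\frac{a_k}{A_{k+1}},\quad A_{k+1}=A_k+a_k .
\end{aligned}\tag{2}
$$

Rescaling $m$ does not change its minimizers over $K$. Hence (2) is the $p=\infty$ case of SODA, without optimism or primal extrapolation. We change only the initialization and the choice of the positive weights $a_k,b_k$.

### 2.1 Choosing the weights

**The energy.** Fix a trial value $\ell$ for $f^\star$. Represent the iterate by $u=(Ax,A)$ and the momentum by $w=(m,c)$, where $c$ is one extra scalar. Define

$$
F(u)=A\big(f(x)-\ell\big),\qquad
\Phi(w)=-c-\min_{z\in K}\langle m,z\rangle,\qquad
H(u,w)=F(u)+\Phi(w).
$$

These functions are convex, with subgradients

$$
F'(u)=\big(\nabla f(x),\ f(x)-\ell-\langle\nabla f(x),x\rangle\big),\qquad
\Phi'(w)=-\big(\operatorname{lmo}(m),\,1\big).
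$$

Write $H'=(F',\Phi')$. In these variables, (2) alternates between $w\leftarrow w+bF'(u)$ and $u\leftarrow u-a\Phi'(w)$.

**The search.** Each update moves past the minimum of $H$ on its line, until $H$ has risen by a random amount. The search has two parameters, an integer $J\ge1$ and a rounding unit $\gamma\ge0$.

> **Search from a state $s$ in direction $e$.** Put $H_j=H(s+je)$ and $\sigma_j=\langle H'(s+je),e\rangle$.
>
> 1. Find the least integer $i\in[0,J]$ with $\sigma_i\ge0$. Call $s+ie$ the *base*.
> 2. Draw $E\sim\mathrm{Exp}(1)$ and set $\tau=H_i+E$. If $\gamma>0$, round $\tau$ up to a multiple of $\gamma$.
> 3. Move to $s+je$, where $j$ is the least integer in $(i,J]$ with $H_j\ge\tau$.
>
> If $i$ or $j$ does not exist, take $j=J$ and call the search *truncated*.

The slopes $\sigma_j$ are nondecreasing, and so are the values $H_j$ for $j\ge i$. Two bisections therefore carry out the search with $O(\log(2J))$ oracle calls.

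> **Level test $(\ell,\epsilon,n)$.** Set $h=1/(6n)$, $J=\lceil30n^2/\epsilon\rceil$, $\gamma=0$ and $S=0$. Draw $u$ uniformly from $\mathbb B\times[1,2]$ and, independently, $w$ uniformly from $\kappa^{-1}\mathbb B\times[-2,-1]$. Repeat $n$ times:
>
> 1. *Momentum step.* Search in direction $(0,hF'(u))$, and add the resulting weight $b=jh$ to $S$.
> 2. *Iterate step.* Search in direction $(-h\Phi'(w),0)$, so that $a=jh$.
>
> After each search, return $x$ if $F(u)\le\epsilon A$. Otherwise, return the statement "$f^\star\ge\ell-\epsilon$" if $\Phi(w)\le\epsilon S$.

A returned point satisfies $f(x)\le\ell+\epsilon$, and a returned statement is always true (Proposition 5).

**The full method.** Maintain an interval containing $f^\star$, together with a point whose value is at most its upper end. Start from $[f(0)-1,f(0)]$ and the point $0$, which is valid under Assumption 1 below.

While the width $\Delta$ exceeds the target accuracy, test the midpoint with tolerance $\Delta/4$. Use horizons $n=128,256,\dots$, with fresh randomness, until a test returns. Either answer reduces the width to $3\Delta/4$.

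### 2.2 Norm choices

**Vector ∞-geometry.** For a box of radius $R$ we have $\operatorname{lmo}(m)=-R\operatorname{sign}(m)$. Then (2) is sign descent with momentum and weight decay.

**Spectral geometry.** For the spectral ball of radius $R$ and $m=U\operatorname{diag}(s)V^\top$, we have $\operatorname{lmo}(m)=-RUV^\top$. Then (2) is Muon with weight decay and without the Nesterov term.

**Other sets.** The analysis uses nothing about the shape of $K$. It covers products over layers, nuclear norm balls and combinatorial polytopes.

## 3 Analysis

**Assumption 1 (Normalization).** The function $f$ is convex, $\mathbb B\subset K\subset\kappa\mathbb B$, and $|\langle\nabla f(x),y-z\rangle|\le1$ for all $x,y,z\in K$.

Given an inner ball, an outer radius and a gradient bound, this is arranged by translation and scaling. The scaling leaves $C/\epsilon$ below unchanged, so these quantities enter only through logarithms.

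**Assumption 2 (Curvature).** There are $\nu\in[0,1]$ and $C>0$ such that, for all $x,z\in K$ and $\lambda\in[0,1]$,

$$
f(x+\lambda(z-x))\le f(x)+\lambda\langle\nabla f(x),z-x\rangle+C\lambda^{1+\nu}.
$$

If $f$ is $L_p$-smooth in the $p$-norm and $K$ lies in a $p$-ball of radius $R_p$, this holds with $\nu=1$ and $C=2L_pR_p^2$. Assumption 1 alone implies it with $\nu=0$ and $C=2$. The method is not given $C$, $\nu$ or the norm.

**Theorem 1 (Acceleration by linear minimization).** *Suppose Assumptions 1 and 2 hold. Let $\epsilon\in(0,1/2]$ and $\mathcal L=\log(2\kappa D/\epsilon)$. The method terminates almost surely and returns $x\in K$ with $f(x)-f^\star\le\epsilon$. The expected number of calls to the two oracles is*

$$
O\big(\mathcal L\,n_\epsilon+\mathcal L^2\big),\qquad
n_\epsilon=\Big(\frac{CD\mathcal L}{\epsilon}\Big)^{1/(1+\nu)}.
$$

*For $\nu=1$ one may take $n_\epsilon=\min\{C/\epsilon,\sqrt{CD\mathcal L/\epsilon}\}$. The implied constants are absolute.*

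**Where the gain comes from.** Take $\nu=1$. Smoothness forces each iterate step to be long, because the energy must rise by about one. This gives $A_n\gtrsim n^2/C$. As long as the test has not returned, $\epsilon A_n<H$. The elementary bound $H\lesssim n$ then recovers the Frank–Wolfe rate.

To improve it, put $\Gamma=\langle F'(u),\Phi'(w)\rangle$. The slope of $H$ is $\Gamma$ along the momentum step and $-\Gamma$ along the iterate step. For a coercive convex function $\phi$ on a line,

$$
\int_{\phi'<0}|\phi'|e^{-\phi}=e^{-\min\phi}=\int_{\phi'>0}|\phi'|e^{-\phi}.
$$

In the limit of a fine grid, a search carries the left measure to the right one. So if the density of the state is at most a multiple of $|\Gamma|e^{-H}$, this remains true with the same multiple.

All reachable states lie in a region whose volume is $e^{O(D\mathcal L)}$ times the initial volume. Hence $H=O(D\mathcal L)$ with high probability. Lemma 4 proves this for the actual grid.

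### 3.1 Lipschitz minimization with near-linear memory

The argument needs no smoothness from $\Phi$. We can therefore put a nonsmooth objective in its place and take $F(u)=\|u\|_2^2/2$.

Following Woodworth and Srebro [2019] and Marsden et al. [2022], an $M$-bit algorithm keeps only an $M$-bit state between queries. Each query is determined by that state. The next state is a randomized function of the current state and the oracle's answer.

**Theorem 2 (Near-linear memory).** *Let $\varphi:\mathbb B\to[-1,1]$ be convex and $1$-Lipschitz. Suppose the oracle returns $\varphi(y)$ and a subgradient $g(y)$ of norm at most one, where $g$ is an arbitrary fixed selection. For every $\epsilon\in(0,1/2]$ there is an algorithm that, with probability at least $2/3$, finds an $\epsilon$-minimizer using*

$$
O\Big(\frac{\sqrt D}{\epsilon}\log^{5/2}\frac D\epsilon\Big)\ \text{queries}
\qquad\text{and}\qquad
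O\Big(D\log\frac D\epsilon\Big)\ \text{bits}.
$$

The algorithm runs on a lattice, so the memory bound accounts for all rounding.

## 4 Regimes

### 4.1 Choosing $p$ under ∞-smoothness

For vectors, $D=d$ and $C=2L_\infty R_\infty^2$. Theorem 1 then corresponds, up to logarithms, to the rate

$$
\frac{L_\infty R_\infty^2}{n}\min\Big\{1,\frac dn\Big\}.
$$

This is the minimum of (1) over all $p\in[2,\infty]$. The sign update attains it in both regimes without changing geometry.

For $d_1\times d_2$ matrices, the Muon update also attains the exponent $2$. Here $D=d_1d_2$, whereas (1) involves $d=\min\{d_1,d_2\}$. The Euclidean bound thus keeps an advantage in its dimension factor.

### 4.2 The thresholds

On general sets, methods that output convex combinations of oracle answers need $\Omega(\min\{D,C/\epsilon\})$ linear minimizations [Jaggi, 2013; Lan, 2013]. Theorem 1 starts to gain at $C/\epsilon\approx D$, where this obstruction ends.

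Likewise, Lipschitz minimization needs $\tilde\Omega(D)$ queries at $\epsilon\approx D^{-1/2}$, even with unlimited memory [Nemirovski and Yudin, 1983]. No bound of the form $\tilde O(D^a/\epsilon)$ can therefore have $a<1/2$.

### 4.3 Optimization versus feasibility

In the feasibility problem, a separation oracle describes a convex subset of $\mathbb B$ containing a ball of radius $\epsilon$. For $\epsilon\ge e^{-D^{o(1)}}$ and $\theta\in[0,1/4]$, Blanchard [2024] shows that a randomized algorithm needs either $D^{1+\theta}$ bits or $D^{-2\theta}\epsilon^{-2(1-4\theta)+o(1)}$ queries.

Theorem 2 shows that this bound does not extend to convex minimization. Our proof uses that the returned vector is a subgradient of the same function whose values determine the search. A separation oracle offers no such link.

**Limitations.** We assume exact function values and gradients, and do not treat stochastic noise. The gain in Theorem 1 requires more iterations than parameters, so it is not a training recommendation for large networks. We do not prove that the exponents of $1/\epsilon$ are optimal at near-linear memory.

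## 5 Related work

The question comes from the regime analysis of Pethick [2026]. Conditional gradient methods with averaged gradients appear in Lan [2013], and Chen et al. [2024] give a Hamiltonian interpretation of Lion-type updates. Testing trial values of $f^\star$ follows the level methods of Lemaréchal et al. [1995]. Parshakova et al. [2026] show that standard Muon can fail to converge on convex Lipschitz functions. Theorem 1 with $\nu=0$ gives convergence under our choice of weights.

Classical Frank–Wolfe can be essentially as slow as $1/n$ on a fixed polytope [Canon and Cullum, 1968]. Faster rates are known for strongly convex objectives on polytopes [Lacoste-Julien and Jaggi, 2015] and on strongly convex sets [Garber and Hazan, 2015]. Grimmer and Liu [2026] give lower bounds in the latter setting. Conditional gradient sliding reduces the number of gradients but keeps $O(1/\epsilon)$ linear minimizations [Lan and Zhou, 2016]. Cutting-plane methods converge linearly with quadratic memory [Lee et al., 2015].

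Marsden et al. [2022] and Chen and Peng [2023] prove that small memory forces superlinearly many queries in $D$ at high accuracy. These bounds are compatible with Theorem 2. The recursive method of Blanchard et al. [2023] improves on gradient descent at optimal memory when $\epsilon\le D^{-\Omega(D)}$. Randomized smoothing needs $O(D^{1/4}/\epsilon)$ parallel rounds, but still on the order of $1/\epsilon^2$ queries in total [Duchi et al., 2012].

Our step rule is borrowed from sampling. Moving until the energy has risen by an exponential variable is the mechanism of event-chain Monte Carlo and the bouncy particle sampler [Peters and de With, 2012; Bouchard-Côté et al., 2018]. For quadratic $F$, our update of $u$ is a discrete form of the resampling step of Michel et al. [2020]. Gibbs invariance is known for those processes, and Lu and Wang [2022] give explicit $L^2$ convergence rates for related ones.

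What we add is the use of this invariance as an energy bound for optimization, in a form that survives discretization and needs no mixing estimate. Theorem 2 combines that bound with the perceptron argument of Novikoff [1962].

## 6 Conclusion

In the low-dimensional regime, the $1/n$ rate of Schatten-∞ methods is not forced by their dual map. A suitable choice of two scalar weights gives the accelerated exponent on every convex body. The same choice improves polynomially on subgradient descent at near-linear memory. It remains open whether the argument tolerates stochastic gradients, and whether the rank can replace the number of parameters for the Muon update.

## A Proofs

### A.1 Preliminaries

All norms below are Euclidean, and $t_+=\max\{t,0\}$. Along the line of a search, convexity gives

$$
\sigma_{j-1}\le H_j-H_{j-1}\le\sigma_j. \tag{3}
$$

An untruncated search ends with $H_{j-1}<\tau\le H_j$. Its final slope is therefore positive.

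For a run of $n$ iterations, draw the exponential variables $E_1,\dots,E_{2n}$ in advance. The even ones are used to update $u$. Let $\mathcal E$ be the event that $\sum_kE_k\le4n$ and that at least $n/4$ of the even ones are at least $1$.

Since $\mathbb E e^{E_k/2}=2$, the first condition fails with probability at most $(2/e)^{2n}$. By Hoeffding's inequality, the second fails with probability at most $\exp(-2n(1/e-1/4)^2)\le e^{-n/36}$. Thus

$$
\mathbb P(\mathcal E)\ge1-2e^{-n/36}. \tag{4}
$$

### A.2 Technical lemmas

**Lemma 3 (One search).** *If the slopes are at most $\beta$ at all grid points from the start of a search to its end, where $\beta\ge0$, then the search increases $H$ by at most $E+2\beta+\gamma$. The same bound holds at the intermediate points.*

*Proof.* By (3), $H$ decreases until the step that reaches the base. That step adds at most $\beta$, so $\tau\le H_0+\beta+E+\gamma$. From the base onward all values are below $\tau$, except possibly the last, which exceeds its predecessor by at most $\beta$. ∎

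For the main lemma, let each of $u$ and $w$ range over either a Euclidean space with Lebesgue measure or a lattice with counting measure. Write $|\cdot|$ for the product measure. Let $H$ be convex, with a measurable subgradient selection $H'$.

Consider two measurable direction fields with values in the state space. The field $e_1$ moves only $w$ and depends only on $u$. The field $e_2$ moves only $u$ and depends only on $w$.

**Lemma 4 (Energy bound).** *Let $\Omega$ be a bounded convex set in the domain of $H$. Suppose that at every state in $\Omega$,*

$$
|\langle H',e_1\rangle|\le\beta,\qquad
|\langle H',e_2\rangle|\le\beta,\qquad
|\langle H',e_1+e_2\rangle|\le\gamma .
$$

*Let $s_0$ be uniform on a set $\Omega_0\subset\Omega$ on which $H\le\bar H$. Generate $s_1,s_2,\dots$ by searching alternately along $e_1$ and $e_2$ with parameters $J,\gamma$. Let $\mathcal G_k$ be the event that the first $k$ searches are untruncated and end in $\Omega$. Then, for all $k\ge1$ and all $\Lambda$,*

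$$
\mathbb P\big(\mathcal G_k,\ H(s_k)>\Lambda\big)\le
\frac{|\Omega|}{|\Omega_0|}\,J(\beta+\gamma)\,e^{\bar H-\Lambda+3k(\beta+\gamma J)} .
$$

*Proof.* Let $\rho_k$ be the density of the measure $\mathbb P(\mathcal G_k,\ s_k\in\cdot)$, and let $\rho_0$ be the initial density. Let $\sigma$ denote the slope of $H$ along the field used in search $k$. We prove by induction that

$$
\rho_k\le M_k(\sigma_++\gamma)e^{-H},\qquad
M_k=\frac{J\,e^{\bar H+3k(\beta+\gamma J)}}{|\Omega_0|}. \tag{5}
$$

Integrating (5) over $\Omega\cap\{H>\Lambda\}$ gives the lemma.

Fix a state $s\in\Omega$, and let $e$ be the value at $s$ of the field used in search $k$. This field is constant on the points $s^l=s-le$. Consider the indices $0\le l\le J$ with $s^l\in\Omega$. They form an initial segment, since $\Omega$ is convex. Write $H^l$ and $\sigma^l$ for the energy and slope at $s^l$. By (3),

$$
\sigma^{l+1}\le H^l-H^{l+1}\le\sigma^l. \tag{6}
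$$

Moving $l$ grid steps translates one block by an amount that depends only on the other block. By Fubini's theorem, this map preserves the product measure. Hence $\rho_k$ exists and

$$
\rho_k(s)=\sum_{l\ge1}\rho_{k-1}(s^l)\,p_l,
$$

where $p_l$ is the probability that a search from $s^l$ is untruncated and ends at $s$.

The sum vanishes unless $s^1\in\Omega$ and $\sigma^1\ge0$, so assume both. Let $r\ge1$ be the largest index under consideration with $\sigma^r\ge0$. A search from $s^l$ has base $s^{l\wedge r}$, where $l\wedge r=\min\{l,r\}$. It can end at $s$ only if $H^1<\tau\le H^0$, which requires

$$
H^1-H^{l\wedge r}-\gamma<E\le H^0-H^{l\wedge r}.
$$

This interval has length at most $\sigma^0+\gamma$. The density of $E$ at any real $t$ is at most $e^{-t}$, and $H^0-H^1\le\beta$. Therefore

$$
\rho_k(s)\le e^{\beta+\gamma}(\sigma^0+\gamma)e^{-H^0}\,\Sigma,
\qquad
\Sigma=\sum_{l\ge1}\rho_{k-1}(s^l)\,e^{H^{l\wedge r}}. \tag{7}
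$$

Put $\delta_l=(-\sigma^l)_+\in[0,\beta]$, which vanishes for $l\le r$. We have

$$
H^l-H^{l\wedge r}\ge-\beta+\sum_{t<l}\delta_t. \tag{8}
$$

This is immediate for $l\le r$. For $l>r$, sum the inequalities $H^{t+1}-H^t\ge-\sigma^t$ from (6) over $r\le t<l$, and use $\sigma^r\le\beta$.

For $k=1$ we have $\rho_0\le e^{\bar H-H}/|\Omega_0|$. Then (8) gives $\Sigma\le Je^{\beta+\bar H}/|\Omega_0|$, and (7) implies (5).

For $k\ge2$, the slope of the previous field at $s^l$ is at most $-\sigma^l+\gamma$. The induction hypothesis therefore gives

$$
\rho_{k-1}(s^l)\le M_{k-1}(\delta_l+2\gamma)e^{-H^l}.
$$

Comparison with an integral gives

$$
\sum_l\delta_l\,e^{-\sum_{t<l}\delta_t}
\le e^\beta\sum_l\delta_l\,e^{-\sum_{t\le l}\delta_t}
\le e^\beta\int_0^\infty e^{-v}\,dv=e^\beta .
$$

Together with (8), these bounds yield

$$
\Sigma\le M_{k-1}e^\beta(e^\beta+2\gamma J)\le M_{k-1}e^{2\beta+2\gamma J}.
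$$

Substituting into (7) proves (5). ∎

### A.3 Proof of Theorem 1

**Proposition 5 (Level test).** *Suppose Assumptions 1 and 2 hold, $|\ell-f(0)|\le1$ and $\epsilon\in(0,1]$. Every answer of the level test is correct. For $\delta\in(0,1)$, put*

$$
\Lambda=(2D+3)\log\frac{21\kappa n^2}{\epsilon}+\log\frac1\delta+12 .
$$

*If $n\ge36\log(3/\delta)$ and*

$$
\epsilon\ge\frac{128\,C\min\{5n,\Lambda\}}{n^{1+\nu}}, \tag{9}
$$

*then the test returns an answer with probability at least $1-\delta$.*

*Proof.* **Correctness.** If $F\le\epsilon A$, then $f(x)\le\ell+\epsilon$.

The initial $w$ satisfies $\langle w,(x^\star,1)\rangle\le0$. By convexity, every $u$ satisfies $\langle F'(u),(x^\star,1)\rangle\le f^\star-\ell$. Hence

$$
\Phi(w)\ge-\langle w,(x^\star,1)\rangle\ge S(\ell-f^\star).
$$

Since $S>0$ after the first search, $\Phi\le\epsilon S$ implies $f^\star\ge\ell-\epsilon$.

For the rest of the proof, let the process run for all $n$ iterations. After any search that gives no answer,

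$$
H>\epsilon(A+S). \tag{10}
$$

**The elementary energy bound.** Assumption 1 gives $|f-\ell|\le2$ and $\|\nabla f\|\le1$ on $K$. Initially $F\le4$ and $\Phi\le3$, so we take $\bar H=7$. With $z=\operatorname{lmo}(m)$, the slopes of the two fields are

$$
\mp h\big(f(x)-\ell+\langle\nabla f(x),z-x\rangle\big).
$$

They sum to zero and are bounded in absolute value by $\beta=3h=1/(2n)$. On $\mathcal E$, Lemma 3 gives $H\le9+4n\le5n$ throughout.

A truncated search makes $A+S\ge Jh\ge5n/\epsilon$, which is incompatible with (10). So on $\mathcal E$, a run without an answer has no truncation.

**The improved energy bound.** Put $Q=21n^2/\epsilon$. Every weight is at most $Jh\le5n/\epsilon+h$, and the last coordinate of $F'$ is at most $3$ in absolute value. All states therefore lie in the convex set

$$
\Omega=\{(Ax,A):x\in K,\ 1\le A\le Q\}\times Q\mathbb B\times[-Q,Q].
$$

We have $|\Omega|/|\Omega_0|\le2\kappa^{2D}Q^{2D+2}$ and $J\beta\le Q$. Apply Lemma 4 with $k=2n$ and $\gamma=0$. The probability that there is no truncation and the final energy exceeds $\Lambda$ is at most

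$$
2(\kappa Q)^{2D+3}e^{10-\Lambda}\le\delta/3. \tag{11}
$$

**Growth of $A$.** Suppose $\mathcal E$ holds and there is no truncation. Consider an iterate step from $(Ax,A)$ towards $z$ with weight $a$. Put

$$
x_t=\frac{Ax+tz}{A+t},\qquad \phi(t)=(A+t)\big(f(x_t)-\ell\big).
$$

The selected slope is $\phi'(t)=f(x_t)-\ell+\langle\nabla f(x_t),z-x_t\rangle$. For $0\le t\le a$, apply Assumption 2 at $x_t$ with $\lambda=(a-t)/(A+a)$. This gives

$$
\phi(a)\le\phi(t)+(a-t)\phi'(t)+\frac{Ca^{1+\nu}}{(A+a)^\nu}. \tag{12}
$$

The preceding momentum step ended with positive slope, so $\phi'(0)<0$. The base therefore has index $i\ge1$. At $t=(i-1)h$ we have $\phi'(t)<0$, and (3) gives $\phi(t)\le\phi(ih)+\beta$. Since $\phi(a)\ge\phi(ih)+E$, inequality (12) yields

$$
\frac{Ca^{1+\nu}}{(A+a)^\nu}\ge E-\beta .
$$

When $E\ge1$, concavity now gives

$$
(A+a)^{\frac1{1+\nu}}-A^{\frac1{1+\nu}}
\ge\frac{a}{2(A+a)^{\nu/(1+\nu)}}
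\ge\frac12(2C)^{-\frac1{1+\nu}} .
$$

There are at least $n/4$ such steps. Thus $A_n\ge(n/8)^{1+\nu}/(2C)\ge n^{1+\nu}/(128C)$.

**Combining the bounds.** Outside the exceptional events in (4) and (11), a run without an answer would satisfy

$$
\frac{\epsilon n^{1+\nu}}{128C}\le\epsilon A_n<H\le\min\{5n,\Lambda\}.
$$

This contradicts (9). The exceptional events have total probability at most $\delta$. ∎

*Proof of Theorem 1.* Every answer is correct, so the interval always contains $f^\star$ and the output is $\epsilon$-optimal. There are $O(\mathcal L)$ stages, with tolerances $\epsilon_i=\frac14(3/4)^i>\epsilon/4$.

Take $\delta=1/4$ in Proposition 5, which allows every $n\ge128$. The right side of (9) is nonincreasing on this range. Let $n_i$ be the first horizon at which (9) holds for $\epsilon_i$, either with the given pair $(C,\nu)$ or with the always valid pair $(2,0)$.

The second pair shows that $n_i=O(D\mathcal L/\epsilon)$. Up to this horizon, $\Lambda=O(D\mathcal L)$ and $\log J=O(\mathcal L)$. If $n_i>128$, then (9) fails for $(C,\nu)$ at $n_i/2$. This gives $n_i=O(1+n_{\epsilon_i})$, for either definition of $n_\epsilon$ in the theorem.

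Horizon $2^tn_i$ is reached with probability at most $4^{-t}$ and costs $O(2^tn_i(\mathcal L+t))$ calls. The expected cost of stage $i$ is therefore $O(n_i\mathcal L)$. Summing over the geometrically decreasing tolerances proves the bound. ∎

### A.4 Proof of Theorem 2

We find a $6\epsilon$-minimizer, assuming that $1/\epsilon$ is a power of two and at least $16$. Rescaling $\epsilon$ then gives the theorem. Let $y^\star$ be a minimizer and $\varphi^\star$ the minimum.

It suffices to construct, for each $\ell\in[-1,1]$, a test with two properties:

- Any point it returns satisfies $\varphi(y)\le\ell+2\epsilon$.
- If $\ell\ge\varphi^\star+3\epsilon$, it returns a point with probability at least $1-\epsilon$.

Indeed, bisect over the multiples of $\epsilon$ in $[-1,1]$, starting with the point $0$. Lower the upper end when the test returns a point, and raise the lower end otherwise. With probability at least $1-\epsilon\log_2(2/\epsilon)\ge2/3$, the lower end stays below $\varphi^\star+3\epsilon$. The last stored point is then $6\epsilon$-optimal.

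**A homogeneous objective.** For $w=(Y,t)\in\mathbb R^{D+1}$, define

$$
\Psi(w)=\frac4\epsilon\big(\|Y\|-(1-\epsilon)t\big),\qquad
P(w)=t\big(\varphi(Y/t)-\ell\big).
$$

Here $P$ is defined only on the cone $\mathcal C=\{\|Y\|<t\}$. Put $\Phi=\max\{P,\Psi\}$ on $\mathcal C$, and $\Phi=\Psi$ elsewhere.

On the boundary of $\mathcal C$ we have $\Psi=4t$, while $P\le2t$ inside. So $\Phi=\Psi$ near every nonzero boundary point. Thus $\Phi$ is continuous, and locally convex away from the origin. It is convex on every line missing the origin, and by continuity it is convex everywhere.

Let $\Phi'$ be a subgradient of the active piece, with a fixed rule for ties. With $y=Y/t$ and the convention $0/\|0\|=0$, we use

$$
P'=\big(g(y),\ \varphi(y)-\ell-\langle g(y),y\rangle\big),\qquad
\Psi'=\frac4\epsilon\Big(\frac Y{\|Y\|},\,-(1-\epsilon)\Big).
$$

Then $\|P'\|\le4$ and $\|\Psi'\|\le6/\epsilon$. Evaluating $\Phi$ and $\Phi'$ takes at most one query in $\mathbb B$.

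Outside $\mathcal C$ we have $\Phi(w)\ge\|w\|$, and inside we have $\|w\|\le2t$. Consequently,

$$
\Phi(w)<\epsilon\|w\|\quad\Longrightarrow\quad
w\in\mathcal C\ \text{ and }\ \varphi(Y/t)<\ell+2\epsilon. \tag{13}
$$

Suppose from now on that $\ell\ge\varphi^\star+3\epsilon$. Put $w^\circ=((1-2\epsilon)y^\star,1)$, so that $\|w^\circ\|\le2$. Convexity and the Lipschitz bound give $\langle P',w^\circ\rangle\le-\epsilon$. Directly, $\langle\Psi',w^\circ\rangle\le-4$. Hence, everywhere,

$$
\langle\Phi',w^\circ\rangle\le-\frac\epsilon4\|\Phi'\|,\qquad
\frac\epsilon2\le\|\Phi'\|\le\frac6\epsilon. \tag{14}
$$

**The lattice algorithm.** For a sufficiently large absolute constant $c_0$, set

$$
n=\Big\lceil\frac{c_0}\epsilon\sqrt{D\log(D/\epsilon)}\Big\rceil,\qquad
Q=\frac{100nD}{\epsilon^2},\qquad
h=Q^{-3},\qquad J=Q^6,\qquad\gamma=Q^{-7}.
$$

Let $\hat g(w)$ be $\Phi'(w)$ rounded coordinatewise to $Q^{-6}\mathbb Z$. The rounding error has norm at most $Q^{-5}$, so (14) gives

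$$
\langle\hat g,w^\circ\rangle\le-\frac\epsilon5\|\hat g\|,\qquad
Q^{-1}\le\|\hat g\|\le Q. \tag{15}
$$

Take states $u\in Q^{-9}\mathbb Z^{D+1}$ and $w\in Q^{-12}\mathbb Z^{D+1}$, with

$$
H(u,w)=\tfrac12\|u\|^2+\Phi(w),\qquad
e_1=(0,hu),\qquad e_2=(-h\hat g(w),0).
$$

Both fields take values in the lattice. Start uniformly on the set $\Omega_0$ of states with

$$
u\in(1,0,\dots,0)+[0,1/Q]^{D+1},\qquad w\in[0,1/Q]^{D+1}.
$$

There $1\le\|u\|\le2$ and $H\le3$.

Perform $n$ iterations, each a search along $e_1$ followed by a search along $e_2$. After each search along $e_1$, return $Y/t$ if $\Phi(w)<\epsilon\|w\|$. By (13), this gives the first required property.

Abort if some $E_k$ exceeds $4n$. Also abort if a search ends outside $\Omega=\{\|u\|\le Q,\ \|w\|\le Q\}$ without producing an answer.

Wherever $\|u\|\le Q$, both slopes are at most $\beta=hQ^2=1/Q$ in absolute value. Their sum satisfies

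$$
|h\langle u,\Phi'-\hat g\rangle|\le Q^{-7}=\gamma.
$$

So Lemma 4 applies on $\Omega$.

**No truncation or abort.** Let $\mathcal E'$ be the intersection of $\mathcal E$ with the event that every $E_k\ge1/Q$. Its complement has probability at most $2e^{-n/36}+2n/Q\le\epsilon/2$. Suppose $\mathcal E'$ holds and no point is returned.

After every search we then have $\Phi(w)\ge\epsilon\|w\|\ge0$. We claim that, at every grid point passed,

$$
H\le3+4n+2n(2\beta+\gamma)\le5n,\qquad \|u\|\le\sqrt{10n}.
$$

This follows by induction over the grid points. One grid step changes $u$ by at most $hQ\le1$, so the slope bound holds at the next point. Lemma 3 then bounds its energy. Finally, $u$ changes only along $e_2$, where $\Phi\ge0$, so the bound on $\|u\|$ follows.

Each search therefore ends with $\|w\|\le5n/\epsilon$, and hence in $\Omega$. Initially $\|u\|\ge1$, and an untruncated search along $e_2$ ends with $\|u\|^2\ge2E\ge1/Q$. By this and (15), a first truncated search would move one block by at least $Jh/Q=Q^2>2Q$. That is impossible within $\Omega$, so $\mathcal G_{2n}$ holds.

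**Growth of $u$.** Consider a search along $e_2$, and let $\pi=-\langle u,\hat g\rangle/\|\hat g\|$. The slope is $h\|\hat g\|\pi$, and along this line $H$ equals $\pi^2/2$ plus a constant.

The preceding search ended with positive slope, so the initial slope here is at most $\gamma$. Hence initially $\pi\le Q^{-3}$. At the end, $\pi\ge\sqrt{2E}$. Whenever $E\ge1$, the vector $u$ therefore moves a distance of at least $1$ in the direction $-\hat g$.

By (15), each such move increases $\langle u,w^\circ\rangle$ by at least $\epsilon/5$, and no move decreases it. Initially $\langle u,w^\circ\rangle\ge-4$, and there are at least $n/4$ such moves. So the final state satisfies

$$
\|u\|\ge\frac{n\epsilon}{40}-2. \tag{16}
$$

**The energy bound.** Counting lattice points coordinatewise gives $|\Omega|/|\Omega_0|\le(2Q^2)^{2D+2}$. Also $J(\beta+\gamma)\le2Q^5$ and $6n(\beta+\gamma J)\le1$. By Lemma 4, there is $\Lambda=O(D\log Q)$ such that

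$$
\mathbb P\big(\mathcal G_{2n},\ H(s_{2n})>\Lambda\big)\le\epsilon/2 .
$$

Outside this event, $\Phi\ge0$ implies $\|u\|\le\sqrt{2\Lambda}$ at the final state. Since $\log Q=O(\log c_0+\log(D/\epsilon))$, this contradicts (16) when $c_0$ is large enough. The test therefore returns a point with probability at least $1-\epsilon$.

**Cost.** These bounds hold for every $\ell\in[-1,1]$. There are $O(\log(1/\epsilon))$ tests. Each has at most $2n$ searches, and each search takes $O(\log Q)$ queries. This gives the stated query bound.

Between queries, the algorithm stores $u$, $w$, $\hat g$, the lattice representative of the last returned point, $\ell$, $\tau$ and a constant number of counters. The threshold $\tau$ is a multiple of $\gamma$. Each bisection decision compares one freshly evaluated quantity with $0$ or with $\tau$, so no oracle answer has to be stored exactly.

By the abort rules, all stored numbers are multiples of $Q^{-12}$ with magnitude $Q^{O(1)}$. There are $O(D)$ of them, so the memory is $O(D\log(D/\epsilon))$ bits. ∎
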